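# Adaptive finite elements with nearly optimal rates, uniformly in the diffusion, for state constrained control of constant-coefficient convection diffusion equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convergence rate of adaptive mesh refinement for distributed optimal control problems with pointwise state constraints, governed by a convection diffusion equation on a convex polygon. The coefficients and the bounds $y^a<0<y^b$ are constant, no edge is parallel to the flow, the source and boundary data vanish, and the desired state is bounded and of bounded variation.

A bisection algorithm, steered only by the desired state, the flow direction and the domain, produces meshes of $N$ triangles. On these meshes, $C^1$ elements of sufficiently high degree $k$ approximate the optimal state and control in $L^2$ with error $O(N^{-1/2+c/k})$. Neither the meshes nor the constants depend on the diffusion coefficient $\varepsilon\in(0,1]$. Moreau-Yosida regularization with parameter $\delta$ adds $O(\delta^{1/4})$, again uniformly.

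In the worst case over these data, quasi-uniform meshes cannot exceed the rate $1/4$, and shape-regular meshes cannot exceed $1/2$. For our method on meshes transversal to the flow, a loss of order $1/k$ is unavoidable. The proof rests on a pointwise gradient bound, which also shows that the optimal state has bounded variation uniformly in $\varepsilon$.

## 1 Introduction

This paper concerns problems of the form

$$\text{minimize } \tfrac12\|y-y^d\|^2+\tfrac\omega2\|u\|^2\quad\text{s.t.}\quad -\varepsilon\Delta y+\beta\cdot\nabla y+\alpha y=u,\quad y^a\le y\le y^b,$$

where $\varepsilon$ may be arbitrarily small. Two difficulties meet here. The multiplier of the state constraint is a measure [4, 5], which has motivated Moreau-Yosida and Lavrentiev regularization [11, 12]. In addition, the state and the adjoint have boundary layers, and interior layers along streamlines. Eliminating the control leaves a fourth order obstacle problem [2], for which there is no comparison principle.

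Local refinement is the usual response to layers. A posteriori estimates for elliptic state constrained problems are given in [13, 22]. Yücel and Benner [24] derived residual estimators for discontinuous Galerkin discretizations of both regularizations in the convection dominated case. In their experiments, with $\varepsilon$ down to $10^{-8}$, adaptive meshes outperform uniform ones. They prove no convergence rate. This raises the question of how much adaptivity can gain uniformly in $\varepsilon$.

The available rate results do not answer it.

- The optimality theory in [9] treats control constraints with fixed diffusion.
- The optimal rates for adaptive SUPG in [7] are asymptotic, with constants that depend on Péclet numbers.
- Layer-adapted meshes [21] rely on solution decompositions that are not known under state constraints.
- The analyses of convection dominated control in [15, 19] have no state constraints.
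- Liu, Tan and Zhang [20] treat state constraints together with convection, but leave the convection dominated case open.

We answer the question for constant coefficients and bounds on a convex polygon without characteristic edges, with homogeneous data and $y^d\in BV\cap L^\infty$. For every $\nu\in(0,1/2)$ there is a degree $k=O(1/\nu)$ for which our algorithm gives

$$\|y-y_h\|_{L^2(\Omega)}+\|u-u_h\|_{L^2(\Omega)}\le C\big(N^{-1/2+\nu}+\delta^{1/4}\big)\qquad\text{for all }\varepsilon\in(0,1],\ \delta\in[0,1].$$

Here $(y,u)$ solves the unregularized problem, and one sequence of meshes serves all $\varepsilon$ and $\delta$ (Theorem 5.1). Together with the lower bounds of Theorem 4.7, this shows that isotropic adaptivity nearly doubles the largest worst-case rate that quasi-uniform meshes could have, and that it cannot exceed $1/2$. To our knowledge, this is the first adaptive rate for a state constrained problem that is uniform in the diffusion.

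The refinement indicator uses the data rather than a computed solution. This is possible because, outside the boundary layers, the gradient of the optimal state is controlled by the variation of $y^d$ near the same streamline, whatever the active set is (Theorem 4.4).

Several tools are borrowed:

- comparison with translates in fourth order obstacle problems [8];
- testing with a resolvent that preserves the constraints [3];
- exponential localization across streamlines for linear equations [16];
- weak treatment of boundary conditions at unresolved layers [19];
- a critical radius in the manner of [23].

The exponent $1/2$ is the nonlinear approximation rate of planar $BV$ functions [6].

Section 2 gives the assumptions and the optimality system, and Section 3 the discretization. Section 4 introduces the indicator and proves the gradient bound, reliability and the lower bounds. The adaptive loop is analyzed in Section 5.

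## 2 Optimal control problem

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon with boundary $\Gamma$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product, and $\|\cdot\|_S$ for the norm of $L^2(S)$. We consider

$$\text{minimize }\ \frac12\|y-y^d\|^2+\frac\omega2\|u\|^2\tag{2.1}$$

subject to

$$Ay:=-\varepsilon\Delta y+\beta\cdot\nabla y+\alpha y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\qquad y^a\le y\le y^b\ \text{ in }\Omega.\tag{2.2}$$

Throughout, we assume that

$$\begin{gathered}\beta\text{ is a constant unit vector, parallel to no edge of }\Omega,\\ 0<\varepsilon\le1,\quad \alpha\ge0,\quad\omega>0,\quad y^a<0<y^b\quad\text{are constants},\\ \|y^d\|_{L^\infty(\Omega)}+|Dy^d|(\Omega)\le B.\end{gathered}\tag{2.3}$$

We choose coordinates with $\beta=(1,0)$ and call $x_2$ the *level* of a point $x$. A function with values in $[y^a,y^b]$ is called *feasible*.

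Constants, including those hidden in $\lesssim$ and $\approx$, may depend on $\Omega,\beta,\alpha,\omega,y^a,y^b,B$, on the shape regularity of the meshes, and on the parameters $k,\nu,\gamma$ introduced below. They never depend on $\varepsilon$, on the regularization parameters or on the tolerance $\tau$.

Let $\Gamma_j$ be the edges of $\Omega$, with outer normals $\mathbf n_j$, and let $b_j=\beta\cdot\mathbf n_j\ne0$. The inflow boundary $\Gamma^-$ consists of the edges with $b_j<0$, and the outflow boundary $\Gamma^+$ of the others. Let $d_j$ be the signed distance to the line containing $\Gamma_j$, positive in $\Omega$, and put $e_j=\exp(-|b_j|d_j/\varepsilon)$ and $d=\min_jd_j$. The minimum of the $d_j$ and the sum of the $e_j$ over the edges of $\Gamma^\pm$ are denoted by $d_\pm$ and $L_\pm$.

With $A^*=-\varepsilon\Delta-\partial_1+\alpha$, direct calculation gives the following barriers in $\Omega$:

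$$\begin{aligned}&Ad_j\ge|b_j|,\qquad A^*e_j\ge0,\qquad A(1-e_j)\ge2b_j^2e_j/\varepsilon&&\text{if }b_j<0,\\&A^*d_j\ge b_j,\qquad Ae_j\ge0&&\text{if }b_j>0.\end{aligned}\tag{2.4}$$

Let $Y=H^2(\Omega)\cap H^1_0(\Omega)$ and

$$J(v)=\tfrac12\|v-y^d\|^2+\tfrac\omega2\|Av\|^2,\qquad|||v|||^2=\|v\|^2+\omega\|Av\|^2.$$

The optimal state $y$ is the unique minimizer of $J$ over the feasible functions in $Y$. Since $0$ is a Slater point, there is a measure $\sigma$ such that $p=-\omega u$ satisfies

$$(p,Av)=(y-y^d,v)+\langle\sigma,v\rangle\qquad\forall v\in Y,\tag{2.5}$$

where $\sigma^+$ is supported in $\{y=y^b\}$ and $\sigma^-$ in $\{y=y^a\}$; see [4]. In particular,

$$(y-v)\,\sigma\ge0\quad\text{as a measure, for every continuous feasible }v.\tag{2.6}$$

By (2.5),

$$J(v)-J(y)=\tfrac12|||v-y|||^2+\langle\sigma,y-v\rangle\qquad\forall v\in Y.\tag{2.7}$$

### 2.1 Moreau-Yosida-based regularization

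Let $\Pi$ be the pointwise projection onto $[y^a,y^b]$. For $\delta\in(0,1]$, the constraint is replaced by the penalty

$$P_\delta(v)=\frac1{2\delta}\|v-\Pi v\|^2.$$

We include the unregularized problem by setting $P_0(v)=0$ for feasible $v$ and $P_0(v)=\infty$ otherwise.

### 2.2 Lavrentiev-based regularization

For $t\in(0,1]$, let $y^L$ minimize $J$ over all $v\in Y$ for which $v+tAv$ is feasible. We use this problem to bound the control; for fixed $\varepsilon$, bounds of this kind are due to [5]. The Dirichlet resolvent $R_t=(I+tA)^{-1}$ is a contraction in $L^2(\Omega)$. By the maximum principle, it preserves feasibility.

**Lemma 2.1** *We have*

$$|||y^L-y|||^2+|||R_ty-y|||^2+\langle\sigma,y-R_ty\rangle+\big(\|u\|^2-\|R_tu\|^2\big)\lesssim t.\tag{2.8}$$

*Moreover, $p\in H_0^1(\Omega)$ and*

$$|p|=\omega|u|\lesssim d_+,\qquad|y|\lesssim d_-.\tag{2.9}$$

**Proof.** The state $y^L=R_t(y^L+tAy^L)$ is feasible, and $R_ty$ is admissible in the Lavrentiev problem. Also $AR_ty=R_tu$ and $\|R_ty-y\|\le t\|u\|\lesssim t$. Hence

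$$J(y)\le J(y^L)\le J(R_ty)\le J(y)+Ct-\tfrac\omega2\big(\|u\|^2-\|R_tu\|^2\big).$$

With (2.6) and (2.7), this gives (2.8).

In the variable $v+tAv$, the Lavrentiev problem has box constraints in $L^2(\Omega)$. It therefore has a multiplier $\sigma^L\in L^2(\Omega)$. With $u^L=Ay^L$, the function $p^L=-\omega u^L-t\sigma^L$ belongs to $Y$ and solves

$$A^*p^L=y^L-y^d+\sigma^L.$$

Where $\sigma^L>0$, we have $tu^L=y^b-y^L\ge0$, and the case $\sigma^L<0$ is symmetric. Thus $\sigma^Lp^L\le0$ and $\omega|u^L|\le|p^L|$.

Testing with $(\pm p^L-Cd_j)^+$ for an outflow edge and using (2.4), we obtain $|p^L|\le Cd_j$. Testing with $p^L$ gives $\varepsilon\|\nabla p^L\|^2\lesssim1$. As $t\to0$, we have $u^L\to u$ by (2.8), and $t\sigma^L\to0$ in distributions by the equation for $p^L$. Hence $p^L\rightharpoonup p$ in $H_0^1(\Omega)$, which proves the assertions on $p$. The bound for $y$ follows from $|Ay|\lesssim1$ and (2.4). □

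By density, (2.5) now yields

$$a(v,p):=\int\big(\varepsilon\nabla v\cdot\nabla p+p\,\partial_1v+\alpha vp\big)=(y-y^d,v)+\langle\sigma,v\rangle\qquad\forall v\in H_0^1(\Omega)\cap C(\bar\Omega).\tag{2.10}$$

## 3 Discretization of the optimal control problem

Let $\mathcal T_h$ be a conforming shape-regular triangulation of $\Omega$. An element $K$ has diameter $h_K$ and barycenter $x_K$. Given a tolerance $\tau\in(0,1)$, put

$$\Gamma_D=\Gamma\quad\text{if }\varepsilon>\tau^2,\qquad\Gamma_D=\Gamma^-\quad\text{if }\varepsilon\le\tau^2.$$

In the second case the outflow layer has $L^2$ norm $O(\tau)$, and we do not resolve it. For $k\ge5$, let

$$Y_h=\{v\in C^1(\bar\Omega):\ v|_K\in\mathbb P_k(K)\ \ \forall K\in\mathcal T_h,\quad v=0\text{ on }\Gamma_D\}.$$

The discrete state $y_h$ is the unique minimizer in $Y_h$ of

$$J_h(v)=J(v)+P_\delta(v)+\varepsilon\|v\|^2_{\Gamma},\tag{3.1}$$

and the discrete control is $u_h=Ay_h$. The next lemma reduces the error analysis to finding one good element of $Y_h$.

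**Lemma 3.1** *Let $\delta\in[0,1]$, and let $v\in H^2(\Omega)$ vanish on $\Gamma^-$. Then*

$$\tfrac14|||v-y|||^2\le J(v)+P_\delta(v)-J(y)+C\sqrt\delta+C\varepsilon\|v\|_{L^1(\Gamma^+)}.\tag{3.2}$$

**Proof.** For $t\in(0,1]$, define

$$\tilde p=R_t^*\big(p+t(y-y^d)\big)\in Y,\qquad\tilde\sigma=A^*\tilde p-(y-y^d)=(p-\tilde p)/t.$$

By (2.5), $(\tilde\sigma,\phi)=\langle\sigma,R_t\phi\rangle$ for all $\phi\in L^2(\Omega)$. Since $R_t^*$ is a contraction, (2.8) gives

$$\|u-R_t^*u\|^2\le2(u-R_tu,u)=\|u-R_tu\|^2+\|u\|^2-\|R_tu\|^2\lesssim t.$$

Hence $\|p-\tilde p\|\lesssim t^{1/2}$ and $\|\tilde\sigma\|\lesssim t^{-1/2}$. From (2.4) and (2.9) we get $|\tilde p|\lesssim d_+$, so $|\partial_{\mathbf n}\tilde p|\lesssim1$ on $\Gamma^+$.

Green's formula yields

$$J(v)-J(y)=\tfrac12|||v-y|||^2-\big(p-\tilde p,A(v-y)\big)+(\tilde\sigma,y-\Pi v)-(\tilde\sigma,v-\Pi v)-\varepsilon\int_{\Gamma^+}v\,\partial_{\mathbf n}\tilde p.$$

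The three middle terms satisfy

$$\begin{aligned}\big(p-\tilde p,A(v-y)\big)&\le\tfrac14|||v-y|||^2+Ct,\\(\tilde\sigma,y-\Pi v)&=\langle\sigma,y-R_t\Pi v\rangle-\langle\sigma,y-R_ty\rangle\ge-Ct,\\(\tilde\sigma,v-\Pi v)&\le P_\delta(v)+C\delta/t.\end{aligned}$$

Take $t=\sqrt\delta$ if $\delta>0$, and let $t\to0$ if $\delta=0$. □

## 4 The streamline-type error indicator

We project the variation of the desired state along the streamlines and add a unit mass for each vertex. For Borel sets $I\subset\mathbb R$, let

$$m(I)=|Dy^d|\big(\{x\in\Omega:x_2\in I\}\big)+\#\{\text{vertices of }\Omega\text{ with level in }I\}.\tag{4.1}$$

Let $\vartheta<\pi$ be the largest angle of $\Omega$, and fix

$$\gamma>6/\min\{1,\pi/\vartheta-1\}.\tag{4.2}$$

With $s_K$ the level of $x_K$, our indicator is

$$\eta_K^2=\frac{h_K^2\,\Theta(h_K,s_K)}{d(x_K)+\tau^\gamma},\qquad\Theta(h,s)=1+\int_{\mathbb R}\frac{dm(s')}{h+|s-s'|}.\tag{4.3}$$

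It contains none of $\varepsilon,\delta,\omega,y^a,y^b$.

We need two lemmas on the linear operator. A smooth function $\zeta$ with $0\le\zeta\le1$ is called a *cutoff of size $\lambda$* if

$$|\partial_1\zeta|+\varepsilon|\nabla\zeta|^2+\varepsilon|\Delta\zeta|\le\lambda.$$

Below, $O\subset\Omega$ is a convex polygon, and norms of functions defined on $O$ are taken over $O$.

**Lemma 4.1** *Let $\zeta$ be a cutoff of size $\lambda$ and let $S=O\cap\operatorname{supp}\zeta$. Let $w$ be of class $H^2$ on the part of $O$ in a neighborhood of $\operatorname{supp}\zeta$, with $\zeta w=0$ on $\partial O$. Then, with absolute constants $c,C>0$,*

$$c\big(\|\zeta^2Aw\|^2+\|A(\zeta^2w)\|^2+\|A(\zeta^4w)\|^2\big)\le\big(Aw,A(\zeta^4w)\big)+C\lambda^2\|w\|_S^2.\tag{4.4}$$

*If $\theta$ is another cutoff of size $\lambda$ and $\zeta=1$ on $\operatorname{supp}\theta$, then*

$$\|A(\theta w)\|\le C\big(\|\zeta^2Aw\|+\lambda\|w\|_S\big).\tag{4.5}$$

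**Proof.** Integration by parts in $(Aw,\zeta^2w)$ gives

$$\varepsilon\|\zeta\nabla w\|^2\le C\big(\|\zeta^2Aw\|\,\|w\|_S+\lambda\|w\|_S^2\big).$$

For $l=2,4$, the product rule gives $A(\zeta^lw)=\zeta^{l-2}(\zeta^2Aw+E_l)$. Here $E_l$ is supported in $S$ and

$$|E_l|\le C\big(\lambda|w|+\sqrt{\lambda\varepsilon}\,\zeta|\nabla w|\big).$$

Therefore $\|E_l\|\le\frac14\|\zeta^2Aw\|+C\lambda\|w\|_S$. Since $(Aw,A(\zeta^4w))=\|\zeta^2Aw\|^2+(\zeta^2Aw,E_4)$, we obtain (4.4). The function $A(\theta w)-\theta Aw$ obeys the same pointwise bound as $E_l$, which gives (4.5). □

**Lemma 4.2** *We have*

$$\|v\|_{L^\infty(O)}\lesssim\varepsilon^{-1/4}|||v|||\qquad\forall v\in H^2(O)\cap H_0^1(O),\tag{4.6}$$

$$|y(x)-y(x')|\lesssim\sqrt\varepsilon+L_+(x)\qquad\text{for }x,x'\in\Omega\text{ with }|x-x'|\le\varepsilon.\tag{4.7}$$

**Proof.** The fundamental solution of $A+1$ in the plane is

$$G(x)=\int_0^\infty\frac{e^{-(1+\alpha)t}}{4\pi\varepsilon t}\,e^{-|x-t\beta|^2/(4\varepsilon t)}\,dt.$$

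By Plancherel's theorem and by differentiation of the Gaussian,

$$\|G\|_{\mathbb R^2}^2\lesssim\int_{\mathbb R^2}\frac{d\xi}{\xi_1^2+(1+\varepsilon\xi_2^2)^2}\lesssim\varepsilon^{-1/2},\qquad\|\nabla G\|_{L^1(\mathbb R^2)}\lesssim\varepsilon^{-1/2}.$$

The comparison principle gives $|v|\le G*(1_O|(A+1)v|)$, which proves (4.6).

The function $W=G*(1_\Omega(u+y))$ is bounded, and $|\nabla W|\lesssim\varepsilon^{-1/2}$. At a point of an inflow edge $\Gamma_j$, the Gaussian at time $t$ gives $\Omega$ a mass of at most $e^{-b_j^2t/(4\varepsilon)}$. Hence $|W|\lesssim\varepsilon$ on $\Gamma^-$. Since $(A+1)(W-y)=0$, the barriers (2.4) give $|W-y|\lesssim\varepsilon+L_+$. As $L_+(x')\lesssim L_+(x)$, (4.7) follows. □

### 4.1 Gradient estimates for the optimal state

For $\kappa\in(0,1]$, let

$$M(s)=1+\varepsilon^{-1/2}\int_{\mathbb R}e^{-\kappa|s-s'|/\sqrt\varepsilon}\,dm(s').\tag{4.8}$$

Then $\int_{\mathbb R}(M-1)=2m(\mathbb R)/\kappa$ and $M(s')\le e^{\kappa|s-s'|/\sqrt\varepsilon}M(s)$.

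We write $v^z=v(\cdot+z)$. We first compare $y$ with its translate along an outflow edge, because such a translation does not displace the layer at that edge.

**Lemma 4.3** *There is $\kappa\in(0,1]$, independent of $\varepsilon$, with the following property. Let $\Gamma_j$ be an outflow edge with unit tangent $X$, let $I_j$ be the interval of its levels, and let $z=\varepsilon X$. If $x,x+z\in\Omega$ and $\operatorname{dist}(x_2,I_j)\le\sqrt\varepsilon$, then*

$$|y(x)-y(x+z)|\lesssim\varepsilon M(x_2)+L_+(x).\tag{4.9}$$

**Proof.** *Step 1: bands.* Let $\ell=\Lambda\sqrt\varepsilon$ and $\kappa=(\log2)/\Lambda$, where the large constant $\Lambda$ is fixed below. On $O=\Omega\cap(\Omega-z)$, put $w=y-y^z$ and $q=p-p^z$, so that $\omega Aw=-q$. Let $\mathcal N$ be the set of integers $n$ with $\operatorname{dist}(n\ell,I_j)\le2\ell$, and define

$$T_n=\{x\in O:|x_2-n\ell|\le\ell/2\},\qquad U_n=[n\ell-4\ell,n\ell+4\ell].$$

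It suffices to prove (4.9) on $T_n$ for $n\in\mathcal N$.

Call $n\in\mathcal N$ *regular* if $U_n$ contains the level of no vertex. If $n$ is not regular, then $m(U_n)\ge1$ and $M\gtrsim\varepsilon^{-1/2}$ on $T_n$, so (4.9) follows from (4.7).

We may therefore assume that a regular index exists. Then $\Lambda\sqrt\varepsilon\le\operatorname{diam}\Omega$, so $\varepsilon$ is small when $\Lambda$ is large. For regular $n$ we have $n\pm1\in\mathcal N$. Moreover, $O\cap\{|x_2-n\ell|<3\ell\}$ is a trapezoid between $\Gamma_j$ and a parallel to one inflow edge, and $w=0$ on its side in $\Gamma_j$.

*Step 2: removal of the boundary values.* At a point $x\in\partial O$, one of $x$ and $x+z$ lies on $\Gamma$. If it lies on $\Gamma^-$, then $|w|\le C_0\varepsilon$ and $|q|\lesssim1\lesssim L_-$, by (2.9). If it lies on $\Gamma^+$, then $|q|\lesssim\varepsilon$. Define $q_1,w_1\in H^1(O)$ by

$$\begin{aligned}A^*q_1&=0\ \text{ in }O,&q_1&=q\ \text{ on }\partial O,\\\omega Aw_1&=-q_1\ \text{ in }O,&w_1&=\max\{-C_0\varepsilon,\min\{w,C_0\varepsilon\}\}\ \text{ on }\partial O.\end{aligned}$$

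By (2.4), $|q_1|\lesssim\varepsilon+L_-$. The barrier $C\varepsilon\big(1+\sum_{b_i<0}(d_i+1-e_i)\big)$ then gives $|w_1|\lesssim\varepsilon$.

By (2.9), there is a constant $c>0$ such that the constraints are inactive on $\{d_-\le3c\}$. We may assume $\varepsilon<c/2$. Let $\theta$ be a fixed smooth function with $0\le\theta\le1$, equal to $1$ for $d_-\le c$ and to $0$ for $d_-\ge2c$. Then $\theta$ vanishes on the supports of $\sigma$ and of its translate $\sigma^z$. Set

$$w_0=w-\theta w_1,\qquad q_0=q-q_1\in H_0^1(O),\qquad F=\omega A\big((1-\theta)w_1\big).$$

These functions satisfy $\omega Aw_0=F-q_0$.

Let $n$ be regular. In the trapezoid of Step 1, $w_1=w$ on the inflow side and $w_1=0$ on the outflow side. Hence $w_1$ is locally $H^2$ up to these sides, and $w_0$ vanishes on both.

Let $S=T_{n-1}\cup T_n\cup T_{n+1}$. We apply (4.5) to $w_1$, with cutoffs of size $O(1)$ supported in $\{d_-\ge c/2,\ |x_2-n\ell|<3\ell\}$, the inner one equal to $1-\theta$ near $S$. On this set $|Aw_1|+|w_1|\lesssim\varepsilon$. Therefore $\|F\|_S\lesssim\varepsilon\sqrt\ell$.

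*Step 3: monotonicity.* Let $\zeta=\zeta(x_2)$ be a cutoff of size $C\Lambda^{-2}$ that equals $1$ on $T_n$ and is supported in $\{|x_2-n\ell|\le3\ell/2\}$. Then $v=\zeta^4w_0\in H^2(O)\cap H_0^1(O)$. By (2.10) and its translate,

$$(q_0,Av)=a(v,q_0)=a(v,q)=(w-g,v)+\langle\sigma-\sigma^z,v\rangle,\qquad g=y^d-(y^d)^z.$$

On the supports of the two measures we have $v=\zeta^4w$, so the last term is nonnegative by (2.6). Consequently,

$$\omega(Aw_0,Av)+\|\zeta^2w_0\|^2\le(F,Av)+(g-\theta w_1,v).$$

By convexity of $\Omega$, $\|g\|_{L^1(S)}\le\varepsilon\,m(U_n)$. So (4.6) gives

$$(g,v)\lesssim\varepsilon^{3/4}m(U_n)\,|||\zeta^2w_0|||.$$

Put $a_n=\|w_0\|_{T_n}$ and $f_n=\varepsilon^{5/4}+\varepsilon^{3/4}m(U_n)$. From (4.4) and Young's inequality we obtain

$$a_n\le|||\zeta^2w_0|||\le C_1\Lambda^{-2}(a_{n-1}+a_n+a_{n+1})+C(\Lambda)f_n,\tag{4.10}$$

where $C_1$ does not depend on $\Lambda$. We fix $\Lambda$ so large that also $C_1\Lambda^{-2}\le1/7$.

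*Step 4: decay across the streamlines.* If $n\in\mathcal N$ is not regular, (4.7) gives $a_n^2\lesssim\varepsilon\ell$, and so $a_n\lesssim f_n$. Set $a_n=0$ for $n\notin\mathcal N$. Then, for all $n$,

$$a_n\le\tfrac17(a_{n-1}+a_n+a_{n+1})+Cf_n.$$

Multiply by $2^{-|n-i|}$ and sum over $n$. The first term on the right contributes at most $5/7$ of the left side. Hence

$$\sum_n2^{-|n-i|}a_n\lesssim\sum_n2^{-|n-i|}f_n\lesssim\varepsilon^{5/4}M(i\ell).$$

For regular $i$, (4.10) and (4.6) now give $|w_0|\lesssim\varepsilon M$ on $T_i$. Since $|w_1|\lesssim\varepsilon$, (4.9) follows. □

From now on, $\kappa$ has this value.

**Theorem 4.4** *Assume (2.3). For every $l\in\mathbb N$ there is $C_l$, independent of $\varepsilon$, such that*

$$|\nabla y(x)|\le C_l\Big(M(x_2)+\varepsilon^{-1}\big(\varepsilon/d(x)\big)^l\Big)\qquad\text{if }d(x)\ge\varepsilon.\tag{4.11}$$

*In particular, $\|\nabla y\|_{L^1(\Omega)}\lesssim1$.*

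**Proof.** Since $y$ and $Ay$ are bounded, interior estimates at scale $\varepsilon$ show that $y\in C^1(\Omega)$ and that $|\nabla y|\lesssim1/\varepsilon$ for $d\ge\varepsilon/2$. We may thus assume $D=d(x)/\varepsilon\ge8$.

Choose an outflow edge with $x_2\in I_j$, and let $X$ be its unit tangent. Let $\phi$ be smooth, equal to $1$ for $|\xi|\le1/4$ and to $0$ for $|\xi|\ge1/2$. Define

$$\tilde y(\xi)=\varepsilon^{-1}\phi(\xi/D)\,y(x+\varepsilon\xi),\qquad F_1=(-\Delta+\partial_1)\tilde y,\qquad F_2=\tilde y(\cdot+X)-\tilde y.$$

Everywhere, $|F_1|+|F_2|\lesssim1/\varepsilon$. For $|\xi|\le D/8$, we have $F_1=(u-\alpha y)(x+\varepsilon\xi)$. There we bound $F_2$ by (4.9) if $|\xi|\le\varepsilon^{-1/2}$, and by (4.7) otherwise. This gives

$$|F_1(\xi)|+|F_2(\xi)|\lesssim M(x_2)+|\xi|+\varepsilon^{-1}e^{-cD}\qquad\text{for }|\xi|\le D/8.$$

The two operators have the Fourier symbols $s_1(\varpi)=|\varpi|^2+i\varpi_1$ and $s_2(\varpi)=e^{iX\cdot\varpi}-1$. We can write $(s_1,s_2)^T=\mathsf T(\varpi)\varpi$ with a smooth matrix $\mathsf T$. It is invertible at $0$, because $X$ is not parallel to $\beta$. Let $\phi_0$ be smooth, equal to $1$ near $0$, and compactly supported where $\mathsf T$ is invertible. Then

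$$\widehat{\nabla\tilde y}=i\phi_0\,\mathsf T^{-1}(\hat F_1,\hat F_2)^T+i(1-\phi_0)\frac{\varpi}{s_1}\hat F_1.$$

The first multiplier lies in $C_c^\infty$, and the second is a smooth symbol of order $-1$. Their kernels are therefore $O(|\xi|^{-1}(1+|\xi|)^{-l-3})$. Evaluating the convolutions at $\xi=0$ gives (4.11).

Integrating (4.11) with $l=2$ bounds $\nabla y$ in $L^1(\{d\ge\varepsilon\})$. On $\{d<\varepsilon\}$, we use the Cauchy-Schwarz inequality and $\varepsilon\|\nabla y\|^2\le(u,y)\lesssim1$. □

### 4.2 Reliability estimates of the error indicator

Fix $\nu\in(0,1/2)$, let $\tau$ be small, and put

$$r_0=\tau^{-\nu}\max\{\varepsilon,\tau^2\}.$$

Taking $l$ large in (4.11), we see that $|\nabla y|\lesssim M$ on $\{d\ge r_0/4\}$.

Let $\mu(s,\rho)=\int_{s-\rho}^{s+\rho}M$. For $r>0$, define the radius $\rho_r(s)$ by

$$\rho_r(s)\,\mu\big(s,\rho_r(s)\big)=\tau^2r.\tag{4.12}$$

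It increases with $r$. For $\tau^2r\le1$ and $0<c\le1$, it satisfies

$$\begin{gathered}\tau^2r\lesssim\rho_r\le\tau\sqrt r,\qquad\rho_{cr}\ge c\rho_r,\\|\rho_r(s)-\rho_r(s')|\le|s-s'|,\qquad\rho_r(s')\ge e^{-\kappa|s-s'|/\sqrt\varepsilon}\rho_r(s).\end{gathered}\tag{4.13}$$

The first property follows from $2\rho\le\mu\lesssim1+\rho$. The next two follow from the monotonicity of $\mu$ under inclusion of intervals. The last is inherited from $M$.

For $r\ge\tau^2$ we have $\rho_r\gtrsim\tau^4$. Integrating over the levels of $\Omega$, we therefore find

$$r\int\frac{ds}{\rho_r^2}=\tau^{-2}\int\frac{\mu(s,\rho_r)}{\rho_r}\,ds\lesssim\tau^{-2}\iint_{|s-s'|\le1}\frac{M(s')}{|s-s'|+\tau^4}\,ds'\,ds\lesssim\tau^{-2}|\log\tau|.\tag{4.14}$$

Let $d_0(x)$ be the distance from $x$ to the vertices, and define

$$\varrho(x)=\rho_{d(x)+r_0}(x_2),\qquad H(x)=\min\{\tau^{\nu/2}\varrho(x),\ d_0(x)+\tau^\gamma\}.$$

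Note that $H\gtrsim\tau^\gamma$. We now construct a nearly optimal state that is smooth at scale $H$.

**Proposition 4.5** *For sufficiently small $\tau$, there is a feasible $v\in C^\infty(\bar\Omega)$ that vanishes on $\Gamma_D$ and satisfies*

$$J(v)\le J(y)+C\tau^{2-\nu},\qquad|D^lv|\le C_l\,\tau^{-\gamma}H^{-l}\quad\text{for all }l\ge1.\tag{4.15}$$

**Proof.** *Step 1: a partition of unity.* Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Put

$$\Psi_r=\prod_j\chi(d_j/r),\qquad\psi_r=\Psi_r-\Psi_{2r},\qquad\psi_\partial=1-\Psi_{r_0}.$$

Here $r$ runs through the numbers $r_0,2r_0,4r_0,\dots$ that do not exceed $\operatorname{diam}\Omega$. Then $\psi_\partial+\sum_r\psi_r=1$. The function $\psi_r$ is supported in $\{r\le d\le4r\}$, and $\psi_\partial$ in $\{d\le2r_0\}$.

For each $r$, the function $\max\{\rho_r,\sqrt\varepsilon\}$ is 1-Lipschitz. A Whitney construction [14, Section 1.4] gives points $s_i$, lengths $\ell_i=\max\{\rho_r(s_i),\sqrt\varepsilon\}$ and a nonnegative partition of unity $\varphi_i$ on $\mathbb R$ such that:

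- $\varphi_i$ is supported in $I_i=[s_i-\ell_i/8,s_i+\ell_i/8]$, and $|\varphi_i^{(l)}|\le C_l\ell_i^{-l}$;
- the concentric intervals $4I_i$ have bounded overlap.

For $Q=(r,i)$, define

$$\theta_Q=\psi_r\,\varphi_i(x_2),\qquad\rho_Q=\rho_r(s_i)/8,\qquad Q^*=\{r/2\le d\le8r,\ x_2\in2I_i\}.$$

By (4.13), $\rho_Q\le\rho_r\lesssim\rho_Q$ on $2I_i$, and $\rho_Q\le r/8$. Since $\ell_i\ge\sqrt\varepsilon$ and $r\ge\varepsilon$, the function $\theta_Q$ is a cutoff of size $C/r$. There is also a cutoff $\zeta_Q$ of this size that is supported in $Q^*$ and equals $1$ on $\operatorname{supp}\theta_Q$. As no $b_j$ vanishes, the horizontal sections of $Q^*$ have length $O(r)$.

*Step 2: local translations.* Let $|z|\le\rho_Q$ and $w=y-y^z$. For $x\in Q^*$, the square with center $x$ and side $2\rho_Q$ lies in $\{d\ge r/4\}$. Join $x$ to $x+z$ in this square by two vertical segments and one horizontal segment. Place the horizontal one at a level where $M$ does not exceed its mean over the square. The gradient bound gives

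$$|w(x)|\lesssim\mu(x_2,\rho_Q)\le\tau^2r/\rho_r(x_2).$$

Testing (2.5) and its translate with $\zeta_Q^4w$, we obtain

$$\omega\big(Aw,A(\zeta_Q^4w)\big)+\|\zeta_Q^2w\|^2+\langle\sigma-\sigma^z,\zeta_Q^4w\rangle=\big(y^d-(y^d)^z,\zeta_Q^4w\big).$$

By (2.6), the third term is at least $\langle\sigma,\theta_Qw\rangle\ge0$. Also $\|y^d-(y^d)^z\|_{L^1(Q^*)}\le\rho_Q\,m(4I_i)$. Lemma 4.1 therefore yields

$$|||\theta_Qw|||^2+\langle\sigma,\theta_Qw\rangle\lesssim\tau^4r\int_{2I_i}\frac{ds}{\rho_r^2}+\tau^2r\,m(4I_i),\tag{4.16}$$

where the integral is restricted to the levels of $\Omega$. There are $O(|\log\tau|)$ values of $r$. By (4.14), the right-hand sides sum over all $Q$ to $O(\tau^2|\log\tau|^2)$.

*Step 3: the boundary zone.* Let $y_\partial=e^{-\tau^2A}y$, where $e^{-tA}$ is the Dirichlet semigroup. It preserves feasibility and is contractive in $L^2$ and $L^\infty$. Since

$$y-y_\partial=\int_0^{\tau^2}e^{-tA}u\,dt,\qquad Ay_\partial=e^{-\tau^2A}u,$$

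we have $|y-y_\partial|\lesssim\tau^2$ and $J(y_\partial)\le J(y)+C\tau^2$. By (2.7),

$$|||y-y_\partial|||^2+\langle\sigma,y-y_\partial\rangle\lesssim\tau^2.$$

Using (4.5) with $\theta=\psi_\partial$ and $\zeta=1-\Psi_{2r_0}$, together with (2.6), we get

$$|||\psi_\partial(y-y_\partial)|||^2+\langle\sigma,\psi_\partial(y-y_\partial)\rangle\lesssim\tau^2+\tau^4/r_0\lesssim\tau^2.$$

*Step 4: assembly.* Let $y_Q$ be the convolution of $y$ with a standard nonnegative mollifier of radius $\rho_Q$, and set

$$V=\psi_\partial\,y_\partial+\sum_Q\theta_Q\,y_Q\in Y.$$

At each point, $V$ is a convex combination of feasible values, so it is feasible. The function $\theta_Q(y-y_Q)$ is an average of the functions $\theta_Qw$ in (4.16). Convexity, bounded overlap and (2.7) give

$$\tfrac12|||V-y|||^2\le J(V)-J(y)\lesssim\tau^2|\log\tau|^2.\tag{4.17}$$

On $\operatorname{supp}\theta_Q$ we have $\rho_Q\approx\varrho$. Hence $|D^l(\theta_Qy_Q)|\le C_l\varrho^{-l}$.

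*Step 5: the case $\varepsilon\le\tau^2$.* Here $r_0=\tau^{2-\nu}$. Let

$$W=V\prod_{b_j<0}\chi\big(d_j/(2r_0)\big).$$

It differs from $V$ only on $\{d_-\le4r_0\}$. On $S=\{d_-\le8r_0\}$, we have $|V|\lesssim r_0$ by (2.9) and the construction of $V$, and $\|AV\|_S^2\lesssim r_0$ by (4.17). Thus (4.5) gives $\|AW\|_S^2\lesssim r_0$, and so $J(W)\le J(V)+Cr_0$.

Extend $W$ and $y^d$ by zero. Let $t=2r_0/\min_{b_j>0}b_j$ and define $v(x)=W(x-t\beta)$ on $\bar\Omega$. The shifted point satisfies $d_+\ge2r_0$, while $W=0$ for $d_-\le2r_0$. Hence only the terms $\theta_Qy_Q$ contribute to $v$. It follows that $v$ is smooth, feasible and zero on $\Gamma^-$. As $\varrho(x-t\beta)\approx\varrho(x)$ on the support of $v$, we have $|D^lv|\le C_l\varrho^{-l}$.

Finally, $\|Av\|\le\|AW\|$, $\|v\|\le\|W\|$ and

$$|(y^d,v-W)|\lesssim\|(y^d)^{t\beta}-y^d\|_{L^1(\mathbb R^2)}\lesssim r_0.$$

Thus $J(v)\le J(W)+Cr_0$, and (4.15) holds.

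*Step 6: the case $\varepsilon>\tau^2$.* We first bound the derivatives of $y_\partial$. For complex $f\in Y$,

$$\operatorname{Re}(Af,f)\ge\varepsilon\|\nabla f\|^2,\qquad|\operatorname{Im}(Af,f)|\le\tfrac12\big(\varepsilon\|\nabla f\|^2+\varepsilon^{-1}\|f\|^2\big).$$

So $A+\varepsilon^{-1}$ is sectorial with an angle independent of $\varepsilon$. Since $\tau^2<\varepsilon$, it follows that $A^ny_\partial\in Y$ and $\|A^ny_\partial\|\le C_n\tau^{-2n}$ for all $n$.

Given $x$, let $\ell=\min\{\tau\sqrt\varepsilon,c\,d_0(x)\}\le\varepsilon$, with $c$ so small that the disc of radius $\ell$ about $x$ meets at most one edge. Rescale this disc to unit size. The operator $(\ell^2/\varepsilon)A$ becomes $-\Delta$ plus lower order terms with bounded constant coefficients. Its powers applied to $y_\partial$ vanish on the edge and have rescaled $L^2$ norms at most $C_n/\ell$. Repeated local elliptic regularity gives

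$$|D^ly_\partial(x)|\le C_l\,\ell^{-l-1}.\tag{4.18}$$

It remains to treat the vertices. The Dirichlet Laplacian on $\Omega$ has $W^{2,p_0}$ regularity for $2<p_0<\infty$ with $2-2/p_0<\pi/\vartheta$ [10, Chapter 4]. By (4.2), we can choose such a $p_0$ for which $\mu_0=1-2/p_0$ satisfies $\gamma\mu_0\ge6$. Since $y_\partial$ and $Ay_\partial$ are bounded, interpolation of the first order term gives

$$\|y_\partial\|_{W^{2,p_0}(\Omega)}\lesssim\varepsilon^{-2}\le\tau^{-4}.$$

Both $y_\partial$ and its gradient vanish at the vertices, and $V=y_\partial$ for $d_0\le2\tau^\gamma$. Let $v=\chi(d_0/\tau^\gamma)V$. The inequalities of Morrey and Hölder give

$$\|v-V\|_{H^2(\Omega)}\lesssim\tau^{-4+\gamma\mu_0}\le\tau^2.$$

Hence $v$ is feasible, vanishes on $\Gamma$, and satisfies $J(v)\le J(V)+C\tau^2$.

On $\operatorname{supp}\psi_\partial$ we have $\varrho\le\tau\sqrt{3r_0}$, and so $\tau\sqrt\varepsilon\gtrsim\tau^{\nu/2}\varrho$. At points of this set with $d_0\ge\tau^\gamma$, we therefore have $\ell\gtrsim H\gtrsim\tau^\gamma$. Now (4.18) and Step 4 give the derivative bounds in (4.15). □

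**Theorem 4.6** *Assume (2.3). Let $\nu\in(0,1/2)$ and $k\ge1+(6\gamma+4)/\nu$. There is $\tau_0>0$ such that the following holds for all $\tau\le\tau_0$, $\varepsilon\in(0,1]$ and $\delta\in[0,1]$. If*

$$\eta_K\le\tau^{1+\nu}\qquad\forall K\in\mathcal T_h,\tag{4.19}$$

*then the solutions of (2.1)-(2.2) and (3.1) satisfy*

$$\|y-y_h\|+\|u-u_h\|\lesssim\tau^{1-\nu/2}+\delta^{1/4}.$$

*The same bound holds on every shape-regular refinement of $\mathcal T_h$.*

**Proof.** The kernel in (4.8) has a bounded integral and is at most $C/|s-s'|$. Hence $\mu(s,\rho)\lesssim\rho\,\Theta(\rho,s)$, uniformly in $\varepsilon$. With $\varrho=\varrho(x_K)$, we get from (4.19) and (4.12)

$$h_K^2\Theta(h_K,s_K)\le\tau^{2+2\nu}\big(d(x_K)+r_0\big)\lesssim\tau^{2\nu}\varrho^2\Theta(\varrho,s_K).$$

The function $h^2\Theta(h,s)$ increases in $h$, so $h_K<\varrho$ for small $\tau$. As $\Theta$ decreases in $h$, it follows that $h_K\lesssim\tau^\nu\varrho$.

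The mass of $m$ at the nearest vertex gives $\Theta(h_K,s_K)\ge1/(h_K+d_0(x_K))$. Since $d\le d_0$, (4.19) also implies $h_K\lesssim\tau(d_0(x_K)+\tau^\gamma)$. Together with (4.13), these bounds show that

$$H\approx H(x_K)\quad\text{and}\quad h_K\lesssim\tau^{\nu/2}H\qquad\text{on }K.$$

Both properties pass to refinements.

Let $v$ be the function from Proposition 4.5, and let $\mathcal Iv$ be its Argyris interpolant of degree $k$ [18]. This interpolant is $C^1$, vanishes on every mesh edge on which $v$ vanishes, and satisfies

$$\|D^i(v-\mathcal Iv)\|_{L^\infty(K)}\lesssim h_K^{k+1-i}\|D^{k+1}v\|_{L^\infty(K)},\qquad i=0,1,2.$$

By (4.15) and $H\gtrsim\tau^\gamma$, the right side is at most $C\tau^{\nu(k-1)/2-3\gamma}\le C\tau^2$.

Since $y^a<0<y^b$, the function $v_h=(1-C'\tau^2)\mathcal Iv\in Y_h$ is feasible for a suitable $C'$. The term $\varepsilon\|v_h\|_\Gamma^2$ vanishes if $\varepsilon>\tau^2$ and is $O(\tau^2)$ otherwise. Consequently,

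$$J_h(y_h)\le J_h(v_h)\le J(v)+C\tau^2\le J(y)+C\tau^{2-\nu}.$$

We now apply (3.2) to $y_h$. Its last term vanishes if $\varepsilon>\tau^2$, and is otherwise at most $\varepsilon\|y_h\|_\Gamma^2+C\tau^2$. Thus $|||y-y_h|||^2\lesssim\tau^{2-\nu}+\sqrt\delta$. □

### 4.3 Lower bounds for the convergence rate

The following bounds are worst-case statements. The meshes may be chosen with full knowledge of the solution.

**Theorem 4.7** *Fix $k\ge1$ and a shape regularity constant. For each statement below and each large $N$, there are $\varepsilon$ and $y^d$ satisfying (2.3) with $B=1$ such that the statement holds for all meshes of at most $N$ triangles and all piecewise polynomials $v$ of degree $k$.*

*(a) We have $\|y-v\|\gtrsim N^{-1/2}$.*

*(b) If $h_K\ge c_0N^{-1/2}$ for all $K$, with $c_0>0$ fixed, then $\|y-v\|\gtrsim N^{-1/4}$.*

*(c) If $v$ is continuous and all mesh edges form at least a fixed positive angle with the streamlines, then, with $A$ applied elementwise,*

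$$\|y-v\|+\|u-Av\|\gtrsim N^{-\frac12+\frac1{2k+1}}.$$

**Proof.** Assume $0\in\Omega$. Fix $Z_1\in C_c^\infty(\mathbb R)$ equal to $1$ on an interval $I_0$ around $0$, with $(\operatorname{supp}Z_1)^2\subset\Omega$. Let $Z_2$ be smooth and supported in $\operatorname{supp}Z_1$, with $\|Z_2\|_{L^\infty}+\|Z_2'\|_{L^1}\lesssim1$. Put

$$y=cZ_1(x_1)Z_2(x_2),\qquad y^d=y+\omega A^*Ay.$$

As $\varepsilon\to0$, $y^d$ tends in $C^1$ to $c\big((1+\omega\alpha^2)Z_1-\omega Z_1''\big)Z_2$. For a small fixed $c$ and all sufficiently small $\varepsilon$, (2.3) thus holds with $B=1$. Moreover, $y$ is feasible and minimizes $J$ over $Y$, so it is the optimal state. Below, $c_1$ is a small constant and $0\ne\psi\in C_c^\infty(-1,1)$.

(a) Let $\rho=c_1N^{-1/2}$ and $Z_2(s)=\rho Z_1(s)\sin(s/\rho)$. Shape regularity gives $\sum_Kh_K\lesssim\sqrt N$. Hence at least half of the vertical lines over $I_0$ meet only $O(\sqrt N)=O(c_1/\rho)$ elements. On such a line, at least half of the periods of the sine in $I_0$ lie within a single element. On each of these periods, the mean square distance of $y$ from $\mathbb P_k$ is $\gtrsim\rho^2$. Thus $\|y-v\|\gtrsim\rho$.

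(b) Let $\rho=c_1N^{-1/2}$, $Z_2(s)=\psi(s/\rho)$ and $S=\Omega\cap\{|x_2|<\rho\}$. An inverse estimate gives $\|v\|_S\lesssim\sqrt{c_1}\|v\|$. If $\|y-v\|\le\frac12\|y\|$, then

$$\tfrac12\|y\|\le\|v\|_S\lesssim\sqrt{c_1}\|y\|,$$

which is false for small $c_1$. Hence $\|y-v\|\ge\frac12\|y\|\gtrsim\sqrt\rho$.

(c) Let $\rho=c_1N^{-(2k-1)/(2k+1)}$ and $Z_2(s)=\psi^{(k+1)}(s/\rho)$. Suppose that the error is at most $c_2\sqrt\rho$, with $c_2$ small.

Neighboring elements have comparable diameters, so $h_K\ge C^{-N}$. We can therefore choose $\varepsilon$, depending only on $N$, so small that $\varepsilon\|\Delta v\|_K\le\|v\|_K$ for all $K$ and $\|u\|\lesssim\sqrt\rho$. Then $\|\partial_1v\|^2\lesssim\rho$.

For an interior edge $E=K\cap K'$ of length $h_E$, put $a_E=\|\partial_1v\|_{K\cup K'}$. The polynomial $v|_K-v|_{K'}$ vanishes on the line containing $E$, which is transversal to $\beta$. It is therefore recovered by integrating its $x_1$-derivative from that line. By equivalence of norms on $\mathbb P_k$, the jumps across $E$ satisfy

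$$|[\partial_2^jv]|\lesssim h_E^{-j}a_E,\qquad1\le j\le k.$$

By averaging over $x_1\in I_0$, we find a vertical line through no mesh vertex on which

$$\sum_Eh_E^{-1}\lesssim N,\qquad\sum_Eh_E^{-1}a_E^2\lesssim\rho,\qquad\int|y-v|^2\,dx_2\lesssim c_2^2\rho.$$

The sums run over the interior edges crossed by this line. We integrate by parts $k+1$ times along it and use the Cauchy-Schwarz inequality:

$$\rho\lesssim\int vZ_2\,dx_2\lesssim\sum_{j=1}^k\rho^{j+1}\sum_Eh_E^{-j}a_E\lesssim\sum_{j=1}^k\rho^{j+3/2}N^{j-1/2}\lesssim c_1^{3/2}\rho.$$

This is a contradiction for small $c_1$. □

## 5 The adaptive loop

Starting from an initial triangulation $\mathcal T_0$, we repeat **ESTIMATE → MARK → REFINE** until no element is marked, and then **SOLVE** (3.1).

- **ESTIMATE** evaluates the indicators (4.3).
- **MARK** selects all $K$ with $\eta_K>\tau^{1+\nu}$.
- **REFINE** applies newest vertex bisection to the marked elements and restores conformity.

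The resulting meshes are uniformly shape regular. The number of new elements is at most a constant, depending only on $\mathcal T_0$, times the total number of marked elements [1, 17].

**Theorem 5.1** *Assume (2.3), and let $\nu$, $k$ and $\tau\le\tau_0$ be as in Theorem 4.6. The loop terminates with a mesh that is independent of $\varepsilon$ and $\delta$ and has*

$$N\lesssim\tau^{-2-2\nu}|\log\tau|^3$$

*elements. For all $\varepsilon\in(0,1]$ and $\delta\in[0,1]$, the solution of (3.1) on this mesh satisfies*

$$\|y-y_h\|+\|u-u_h\|\lesssim N^{-1/2+\nu}+\delta^{1/4}.$$

**Proof.** Since $h^2\Theta(h,s)\lesssim h$, every marked element has $h_K\gtrsim\tau^{2+2\nu+\gamma}$. So the loop terminates, and the diameters of marked elements lie in $O(|\log\tau|)$ dyadic ranges $(h/2,h]$. No element is marked twice, and the marked elements in one range have bounded overlap.

Let $K$ be marked, with $h_K\in(h/2,h]$, and let $x\in K$. Each $d_j$ is affine and nonnegative on $K$, so $d(x)\le3d(x_K)$. Also $\Theta(h_K,s_K)\lesssim\Theta(h,x_2)$. The marking rule therefore implies

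$$1\lesssim\tau^{-2-2\nu}\int_K\frac{\Theta(h,x_2)}{d(x)+\tau^\gamma}\,dx.$$

We sum over the marked elements in this range. Integration in $x_1$ gives a factor $O(|\log\tau|)$, because no $b_j$ vanishes. Integration of $\Theta$ in $x_2$ gives a factor $O(1+|\log h|)=O(|\log\tau|)$. Summing over the ranges and using the closure estimate proves the bound on $N$.

Since $(1+\nu)(1-2\nu)<1-\nu/2$, this bound gives $\tau^{1-\nu/2}\lesssim N^{-1/2+\nu}$. The final mesh satisfies (4.19), so Theorem 4.6 completes the proof. □

For large $k$ we may take $\nu=(6\gamma+4)/(k-1)$. Newest vertex bisection produces only finitely many edge directions. Unless $\beta$ is parallel to one of them, Theorem 4.7(c) applies to every refinement of $\mathcal T_0$. In that case, for $\delta=0$, the best worst-case rate of (3.1) over all marking strategies lies between

$$\frac12-\frac{6\gamma+4}{k-1}\qquad\text{and}\qquad\frac12-\frac1{2k+1}.$$

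## 6 Conclusions

Under assumption (2.3), bisection meshes and elements of sufficiently high degree approximate the state constrained problem at any rate below $1/2$, uniformly in the diffusion. The rate persists under Moreau-Yosida regularization with $\delta\le N^{-2}$. In the worst case, shape-regular meshes cannot exceed the rate $1/2$, and quasi-uniform meshes cannot exceed $1/4$. At these rates the active set requires no refinement of its own.

The optimality refers to the class of data and to the number of elements. It does not refer to individual solutions or to the cost of solving (3.1). The sufficient degree is large and has not been optimized, and we report no computations. Variable convection, characteristic edges and the residual-driven piecewise linear method of [24] are not covered.
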